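\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathcal I}

\title{One-Hot and Logit Flow Matching with Finitely Many Steps:\\ A Square-Root-Logarithm Law for Categorical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With the exact velocity field and continuous time, Flow Matching reproduces a categorical law in any coordinate system. An implemented sampler takes finitely many Euler steps, and then the coordinates matter. We study how many steps are needed to reproduce an arbitrary law on $K$ categories, after decoding, to total variation error $\delta$. In one-hot coordinates, $\delta^{-1}\sqrt{\log(K/\delta)}$ steps suffice up to iterated-logarithm factors, however imbalanced the law. Existing guarantees are at least linear in $\log K$. For fixed small $\delta$ and large $K$, every time grid needs order $\delta^{-1}\sqrt{\log K}$ steps. On the uniform grid the answer is $\delta^{-1}\log K$, up to the same factors. Scaled-logit coordinates need at least order $\delta^{-1}\sqrt K$ steps on that grid. With $o(\sqrt K)$ steps they asymptotically either never generate their reference category or generate nothing else, unless its mass is close to one half. The upper bound rests on an exact error identity in which errors made after the category has been decided cancel.
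\end{abstract}

\section{Introduction}

A continuous generative model handles a categorical variable by placing its $K$ values at points of a Euclidean space, transporting Gaussian noise to those points, and decoding. \citet{shen2026} compare two placements for mixed tabular data: one-hot vectors and scaled additive log-ratio, or logit, coordinates. They report that logit coordinates often improve Flow Matching \citep{lipman2023}. Their theory concerns continuous-time dynamics, and leaves aside both finite-step sampling and the role of the reference category.

These two issues are connected. If the velocity field is exact and the flow is solved exactly, both placements return the true categorical law. Any difference between them must therefore come from learning or from discretization. This paper isolates the second source and asks the following question.

\begin{quote}
How many Euler steps does each coordinate system need in order to give the categories their correct masses, uniformly over all laws on $K$ categories?
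\end{quote}

Lipschitz stability up to the terminal time cannot answer it, because a uniformly Lipschitz flow does not send a Gaussian to finitely many points. Bounds on the whole law of the iterate do apply, but they turn out to lose a square. The answer also separates the two coordinate systems exponentially on the uniform grid, in favor of one-hot coordinates.

\subsection{Related Work and Positioning}

Euler sampling of the linear interpolation is a reparameterization of DDIM \citep{song2021}. The closest upper bound is Theorem~1 of \citet{liang2025}. It gives total variation error $O(k\log^3N/N)$ for $N$ exact-score DDIM steps, where $k$ is a covering dimension. For $K$ one-hot atoms one takes $k$ of order $\log K$. For stochastic samplers, \citet{li2025} and \citet{aghapour2026} obtain bounds governed by the logarithm of the number of components or by the entropy. All these results control the law of the noisy iterate, and lead to step counts at least linear in $\log K$ in the worst case. We control only the decoded category and obtain $\sqrt{\log K}$.

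The sudden concentration of a posterior on one of many atoms was studied through the random energy model by \citet{biroli2024}. \citet{lee2026} observe that one-hot flows over large vocabularies make their decisions in a narrow time interval, and adapt their grid accordingly. \citet{xun2026} prove an $\widetilde\Omega(\sqrt d)$ query lower bound for inexact scores by hiding the informative noise level among many windows. Our lower bound also hides a window, but it concerns exact velocities and quantifies the bias inside the window.

\citet{aranguri2025} show that a uniform grid with $o(\sqrt d)$ steps misses the weights of a mixture of two Gaussians whose centers are at distance of order $\sqrt d$. Our result for logit coordinates is an instance of their mechanism. The addition here is that the reference category creates this geometry, together with nonasymptotic bounds for $K$ atoms.

The upper bound uses three known ideas. Total variation is bounded through the divergence of an error field, as in \citet{huang2024}. The posterior is a martingale under stochastic localization \citep{montanari2023}. Trajectories are eventually captured by an atom, as shown for the continuous flow by \citet{pierret2026}. We need capture for the discrete scheme at a much earlier stage, when the winning category may have posterior probability close to zero.

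\subsection{Contributions}

\noindent\textit{(1) A square-root-logarithm upper bound.}
The decoded error of the one-hot sampler is at most its mesh in signal-to-noise time, multiplied by an iterated-logarithm factor. The bound does not depend on the category masses (Theorem~\ref{thm:upper}).

\medskip
\noindent\textit{(2) Matching lower bounds.}
Up to that factor, the resulting step counts are optimal both among all grids and for the uniform grid (Theorem~\ref{thm:lower}).

\medskip
\noindent\textit{(3) The cost of a reference category.}
On the uniform grid, scaled-logit coordinates need order $\sqrt K$ steps, and below that order the mass of the reference category collapses (Theorem~\ref{thm:logit}). Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\caption{Steps for worst-case error $\delta$, up to absolute constants, with $\delta$ small and fixed and $K\to\infty$.}
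\label{tab:summary}
\begin{tabular}{llll}
\toprule
Coordinates & Grid & Necessary & Sufficient\\
\midrule
One-hot & best & $\delta^{-1}\sqrt{\log K}$ & $\delta^{-1}\sqrt{\log K}\,(\log\log K)^3$\\
One-hot & uniform & $\delta^{-1}\log K$ & $\delta^{-1}\log K\,(\log\log K)^3$\\
Scaled logit & best & $\delta^{-1}\sqrt{\log K}$ & not studied\\
Scaled logit & uniform & $\delta^{-1}\sqrt K$ & not studied\\
\bottomrule
\end{tabular}
\end{table}

\section{Mathematical Background}

\noindent\textit{Notation.}
The true law on $\{1,\dots,K\}$, $K\ge2$, is $\pi$, and the generated law is $\widehat\pi$. Zero masses are allowed. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $\bar\Phi$. We use the standard facts that $\zeta=\varphi/\bar\Phi$ has positive derivative, that $\zeta(x)-x$ is positive and decreasing, and that $\zeta(x)\le x+\min(1,1/x)$ for $x>0$.

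\subsection{Categorical Codes}

A code assigns a point $a_k$ to each category. The \emph{one-hot code} is $a_k=e_k\in\mathbb R^K$.

\citet{shen2026} smooth category $k$ to $(1-\varepsilon)e_k+\varepsilon\mathbf 1/K$, take log-ratios against the reference category $K$, and divide by $\log\{(1-\varepsilon+\varepsilon/K)/(\varepsilon/K)\}$. The smoothing parameter cancels, leaving the \emph{scaled-logit code}
\[
a_j=e_j\quad(j<K),\qquad a_K=-\mathbf 1,\qquad\text{in }\mathbb R^{K-1}.
\]
The reference point is at distance $\sqrt{K+2}$ from each of the others.

\subsection{The Euler Sampler in Signal-to-Noise Time}

Let $G\sim\pi$ and $Z\sim N(0,I)$ be independent, and let $Y_t=(1-t)Z+ta_G$. Put $s=t/(1-t)$ and $u=Y_t/(1-t)=Z+sa_G$. The posterior of $G$ and the posterior mean of $a_G$ are
\[
p_k(u,s)\propto\pi_k\exp\bigl(s\langle u,a_k\rangle-s^2|a_k|^2/2\bigr),
\qquad
m(u,s)=\sum_kp_k(u,s)a_k .
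\]
The population velocity is $(m-Y_t)/(1-t)$.

A grid $0=t_0<\dots<t_N=1$ has \emph{nodes} $s_n=t_n/(1-t_n)$, $0\le n<N$. The \emph{uniform grid} is $t_n=n/N$. In the variable $u$, Euler's method reads
\begin{equation}\label{eq:euler}
u^0=Z,\qquad u^{n+1}=u^n+(s_{n+1}-s_n)\,m(u^n,s_n),\qquad 0\le n\le N-2 .
\end{equation}
The last step returns $m(u^{N-1},s_{N-1})$. This vector is $p$ for the one-hot code and $(p_j-p_K)_{j<K}$ for the scaled-logit code.

Call a maximizer of $p_k$ a \emph{leader}, with ties broken by a fixed rule. For both codes, the maximum-probability decoder used in the experiments of \citet{shen2026} outputs the leader at the last node. Its law is $\widehat\pi$.

\begin{lemma}[Persistence]\label{lem:persist}
For the one-hot code, if $u_k>u_j$ and $p_k>p_j$ at some node, then both inequalities hold at all later nodes.
\end{lemma}

\begin{proof}
The next step increases $u_k-u_j>0$. It therefore increases $\log(p_k/p_j)=\log(\pi_k/\pi_j)+s(u_k-u_j)$.
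\end{proof}

\section{Upper Bounds for One-Hot Flow Matching}

This section states the main guarantee. Its proof is in Appendices~\ref{app:identity}--\ref{app:upper}.

\begin{theorem}[Decoded error of the one-hot sampler]\label{thm:upper}
Let $S\ge3$ and $0<h\le1$. Suppose that $s_{N-1}\ge S+3$, and that $s_{n+1}-s_n\le h$ whenever $s_n<S+3$. Then, for every $K$ and every $\pi$, the one-hot sampler satisfies
\[
TV(\pi,\widehat\pi)\le Ch\log^3S+Ke^{-S^2/4}.
\]
\end{theorem}

\begin{corollary}[Step complexity]\label{cor:steps}
Let $0<\delta\le1/2$ and $S=3\sqrt{\log(K/\delta)}$. The one-hot sampler has $TV(\pi,\widehat\pi)\le\delta$ for all $\pi$ with
\begin{itemize}
\item[(i)] equally spaced nodes $s_n$ and $N\le C\delta^{-1}S\log^3S$ steps;
\item[(ii)] the uniform grid and any $N\ge C\delta^{-1}S^2\log^3S$.
\end{itemize}
\end{corollary}

\begin{proof}
Here $Ke^{-S^2/4}\le\delta/2$. For (i), take $s_n=nh$ with $h=c\delta/\log^3S$. On the uniform grid, $s_{N-1}=N-1$, $s_{n+1}-s_n=(1+s_n)(1+s_{n+1})/N$ and $1+s_{n+1}\le2(1+s_n)$. So (ii) follows with $h=2(S+4)^2/N$.
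\end{proof}

The square root has a simple heuristic explanation. Against a background of rarer categories, a category of mass $e^{-L^2/2}$ can take over the posterior during a window of length of order one around $s=L$. The takeover itself lasts only about $1/L$. Following the law of the iterate means resolving the takeover, whereas identifying the winner only means resolving the window.

The proof writes the error as the integral of the decoded outcome against the divergence of an explicit vector field. The outcome is already determined when one category has posterior probability of order $(\log S)/s$ and no close competitor. That region contributes nothing. On the remaining region, the total contribution over time is controlled by occupation bounds for the posterior martingale.

\section{Lower Bounds for Every Time Grid}

The grid in Corollary~\ref{cor:steps}(i) cannot be substantially improved, even if steps of arbitrary length are allowed.

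\begin{theorem}[Grid lower bound]\label{thm:lower}
For either code and every grid with $N$ steps,
\[
\sup_\pi TV(\pi,\widehat\pi)\ge c\min\Bigl\{1,\frac{\sqrt{\log K}}{N}\Bigr\}-o(1).
\]
For the uniform grid, $\sqrt{\log K}$ may be replaced by $\log K$. The term $o(1)$ tends to zero as $K\to\infty$, uniformly in $N$ and in the grid.
\end{theorem}

The main hard law has two blocks of categories, each of total mass one half. The common mass of the categories in the first block places their window where the grid is sparse. The second block consists of much rarer categories, and it receives the mass that the first block loses. Appendix~\ref{app:lower} gives the proof.

\section{The Reference Category in Logit Coordinates}

The reference category is far from all the others, so it is resolved at times $s$ of order $K^{-1/2}$. A uniform grid with fewer than $\sqrt K$ steps passes over this range in its first step.

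\begin{theorem}[Reference-category collapse]\label{thm:logit}
Consider the scaled-logit code and the uniform grid with $N\ge2$.
\begin{itemize}
\item[(i)] For every $\pi$,
\[
\bigl|\widehat\pi_K-\mathbf 1\{\pi_K>1/2\}\bigr|\le4\exp\Bigl\{-\frac{K(\pi_K-1/2)^2}{128N^2}\Bigr\}.
\]
\item[(ii)] If $\pi_K=3/4$ and $\pi_1=1/4$, then $TV(\pi,\widehat\pi)\ge c\min\{1,\sqrt K/N\}$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:logit} gives the proof. For example, let the reference have mass $0.6$ and let $N=\lceil\log^2K\rceil$. As $K\to\infty$, the logit sampler outputs the reference with probability tending to one. The error of the one-hot sampler, on the same law and the same grid, tends to zero. Choosing a frequent category as the reference does not avoid the problem.

\begin{remark}[Centered log-ratios]\label{rem:clr}
With the same smoothing and scaling, centered log-ratio coordinates give $a_k=e_k-\mathbf 1/K$. The posterior is still proportional to $\pi_ke^{su_k}$, and the iterates differ from the one-hot iterates by multiples of $\mathbf 1$. Hence $\widehat\pi$ is the one-hot output law, and Theorem~\ref{thm:upper} applies. The $\sqrt K$ cost comes from singling out a reference category.
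\end{remark}

\section{Discussion}

\noindent\textit{Consequences for mixed data.}
The quantity $TV(\pi,\widehat\pi)$ is the first term of the mixed discrepancy $\mathcal D_{\mathrm{mix}}$ of \citet{shen2026}. The sampler \eqref{eq:euler} is the categorical part of their componentwise generator, with Euler steps and maximum-probability decoding. It is also the categorical part of the flat generator when the numerical variables are independent of the category. In these settings our lower bounds are lower bounds on $\mathcal D_{\mathrm{mix}}$.

\medskip
\noindent\textit{Representation versus learning.}
The results do not contradict the reported advantage of logit coordinates, which was measured with learned fields. With $K=24$ as in the simulation of that paper and $N=200$ as in its real-data experiments, $\sqrt K/N$ is about $0.02$. The penalty becomes relevant for few-step samplers and for variables with many levels.

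\medskip
\noindent\textit{Direction of the bias.}
In Theorem~\ref{thm:logit}(ii) the rare category loses mass. In the two-block law of Theorem~\ref{thm:lower} the rarest categories gain it. Finite-step error therefore cannot be described as a general bias toward frequent categories.

\medskip
\noindent\textit{Limitations and future directions.}
We treat one categorical block and the exact velocity. The lower bounds concern the Euler sampler rather than all algorithms, since $m(\cdot,0)$ already reveals $\pi$. Theorem~\ref{thm:lower} is asymptotic in $K$, and no constants have been optimized. We do not know whether the factor $\log^3S$ can be removed, and we prove no upper bound for the scaled-logit code. Dependent columns, learned fields and relative error in individual rare cells remain open.

\appendix
\section{Supplemental Proofs}

\subsection{An Exact Error Identity}\label{app:identity}

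In Appendices~\ref{app:identity}--\ref{app:upper} the code is one-hot. Categories of zero mass do not affect the output, so we remove them. Let $\rho_s$ be the density of $\sum_k\pi_kN(se_k,I)$. The symbols $\PP$ and $\E$ refer to $u\sim\rho_s$, and $\PP_j,\E_j$ refer to $N(se_j,I)$. With $\I=\operatorname{diag}(p)-pp^\top$, direct calculation gives
\[
\partial_s\rho_s=-\nabla\cdot(\rho_sp),\qquad
\nabla p=s\I,\qquad
\partial_sp=\I u,\qquad
-\nabla^2\log\rho_s=I-s^2\I\preceq I,
\]
and $\E[p_jf]=\pi_j\E_jf$. Define
\[
\xi=u-s\mathbf 1,\qquad \alpha=|p|,\qquad \Gamma=\sum_kp_ke^{\xi_k^2/3}\ge1 .
\]
Since $\xi_j$ is standard normal under $\PP_j$, we have $\E\Gamma=\sqrt3$.

Fix $A\subset\{1,\dots,K\}$. Let $g_s(u)$ be the indicator that the sampler outputs an element of $A$ when it is started from $u$ at time $s$, with $s$ treated as a node followed by all larger nodes. For $s\in[s_n,s_{n+1})$, put
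\[
r=s_{n+1}-s,\qquad V=(I+rs\I)^{-1}\I(u+sp).
\]

\begin{lemma}[Error identity]\label{lem:identity}
For every node $s_m$,
\[
\int g_{s_m}\rho_{s_m}-\widehat\pi(A)=-\int_0^{s_m}r\int g_s\,\nabla\cdot(\rho_sV)\,du\,ds .
\]
\end{lemma}

\begin{proof}
On $[s_n,s_{n+1}]$, let $T_s(u)=u+rp(u,s)$. Its Jacobian is the symmetric matrix $I+rs\I$, and $g_s=g_{s_{n+1}}\circ T_s$. For smooth compactly supported $f$, the continuity equation gives
\begin{align*}
\frac d{ds}\int(f\circ T_s)\rho_s
&=\int\nabla f(T_su)\cdot\bigl\{-p+r\I u+(I+rs\I)p\bigr\}\rho_s\\
&=r\int\nabla(f\circ T_s)\cdot V\rho_s
=-r\int(f\circ T_s)\,\nabla\cdot(\rho_sV).
\end{align*}
Integrate over the step. Both sides are integrals of $f$ against finite signed measures, so the identity extends to bounded Borel $f$. Take $f=g_{s_{n+1}}$, sum over $n$, and use $\int g_0\rho_0=\widehat\pi(A)$.
\end{proof}

\begin{lemma}[Divergence bound]\label{lem:div}
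Let $z=(1+s)\alpha$ and $D=z\bigl(z+\sqrt{\log(e\Gamma/\alpha)}\bigr)$. Suppose that $\omega:\mathbb R^K\to[0,1]$ has Lipschitz constant $\lesssim1+s$ and vanishes outside a set $E$. Then
\[
\int|\nabla\cdot(\rho_s\omega V)|\lesssim\bigl(\PP(E)\,\E[D^2\mathbf 1_E]\bigr)^{1/2}.
\]
Moreover, $\E D^4\lesssim(1+s)^8$.
\end{lemma}

\begin{proof}
For a vector field $U$ of polynomial growth, two integrations by parts give
\[
\E\Bigl[\Bigl(\frac{\nabla\cdot(\rho_sU)}{\rho_s}\Bigr)^2\Bigr]
=\E\langle U,-\nabla^2\log\rho_s\,U\rangle+\E\operatorname{tr}\bigl((\nabla U)^2\bigr)
\le\E\bigl[|U|^2+\|\nabla U\|_F^2\bigr].
\]
By mollification this holds for $U=\omega V$. By Cauchy--Schwarz, it suffices to show that $(1+s)|V|+\|\nabla V\|_F\lesssim D$.

Let $y=\I(\xi+sp)$. Since $\I\mathbf 1=0$, we have $(I+rs\I)V=y$. Hence $|V|\le|y|$ and $|rs\I V|\le|y|$. Jensen's inequality and $p_k\le\alpha$ give
\[
\sum_kp_k\xi_k^2\le3\log\Gamma,\qquad
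\alpha^{-2}\sum_kp_k^2\xi_k^2\le3\log(\Gamma/\alpha).
\]
Also $\|\I\|_F\le\alpha$, because $0\preceq\I\preceq\operatorname{diag}(p)$. Therefore
\[
|y|\le\alpha\bigl(4\sqrt{\log(\Gamma/\alpha)}+s\alpha\bigr).
\]
For a fixed vector $f$, the matrix with columns $(\partial_l\I)f$ equals
\[
s\bigl\{\operatorname{diag}(\I f)-(\I f)p^\top-p(\I f)^\top\bigr\},
\]
and has Frobenius norm at most $3s|\I f|$. Differentiate $(I+rs\I)V=y$, and apply this with $f=\xi+sp$ and with $f=rsV$. We obtain
\[
\|\nabla V\|_F\le6s|y|+\|\I(I+s^2\I)\|_F\le6s|y|+\alpha+s^2\alpha^2 ,
\]
as required. The moment bound follows from $\alpha\le1$ and $\E\Gamma=\sqrt3$.
\end{proof}

\subsection{Occupation Bounds for the Posterior}

For $\beta>0$, define
\[
H_\beta(s)=\frac s\beta\,\E\sum_kp_k^2(1-p_k)\mathbf 1\{p_k\le\beta\}.
\]

\begin{lemma}[One category]\label{lem:occ}
For every $\beta>0$, $\int_0^\infty H_\beta(s)\,ds\le2$.
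\end{lemma}

\begin{proof}
Let $X_\theta=\theta e_G+B_\theta$, where $B$ is a standard Brownian motion, and let $M(\theta)$ be the posterior of $G$ given $X$ up to time $\theta$. Then $M_k\propto\pi_ke^{X_k}$, so $M(s^2)$ has the law of $p$ under $\rho_s$. Each $M_k$ is a martingale. By It\^o's formula its quadratic variation is $|\I e_k|^2d\theta\ge M_k^2(1-M_k)^2d\theta$, where $\I$ is evaluated at $M$.

Let $F(0)=F'(0)=0$ and $F''(x)=\mathbf 1\{x\le\beta\}/(1-x)$. Then $0\le F(x)\le2\beta x$ on $[0,1]$. Indeed, $F'\le2\beta$ when $\beta\le1/2$, and in all cases $F(x)\le x+(1-x)\log(1-x)\le x$. Apply It\^o's formula with bounded continuous minorants of $F''$, and use monotone convergence. This gives
\[
\tfrac12\int_0^\infty\E\bigl[M_k^2(1-M_k)\mathbf 1\{M_k\le\beta\}\bigr]d\theta\le2\beta\pi_k .
\]
Substitute $\theta=s^2$ and sum over $k$.
\end{proof}

\begin{lemma}[Two categories]\label{lem:pair}
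For $s,\beta,R>0$,
\[
\E\sum_{j\ne k}p_j^2p_k^2\mathbf 1\{p_j\le p_k\le\beta\}\le64(1+R)\frac{\beta^2}{s^2}H_{2\beta}(s)+\bar\Phi(R).
\]
\end{lemma}

\begin{proof}
The terms with $\xi_j<-R$ contribute at most $\sum_j\E[p_j\mathbf 1\{\xi_j<-R\}]=\bar\Phi(R)$.

Fix $j\ne k$. The quantity $q=p_k/(1-p_j)$ does not depend on $u_j$. On $\{p_j\le p_k\le\beta\}$ we have $p_k\le q\le2\beta$ and $p_j\le q':=\min(q,1/2)$.

Under $\PP_j$, condition on the coordinates $u_{-j}$ other than $u_j$. Then $\xi_j$ is standard normal, and $p_j/(1-p_j)$ is proportional to $e^{s\xi_j}$. Let $\xi^*$ be the value of $\xi_j$ at which $p_j=q'$. For $-R\le\xi_j\le\xi^*$,
\[
p_j\le2qe^{s(\xi_j-\xi^*)},\qquad
\varphi(\xi_j)\le(1+R)\Phi(\xi_j)\le(1+R)\Phi(\xi^*).
\]
Consequently,
\[
\E_j\bigl[p_j\mathbf 1\{p_j\le q',\ \xi_j\ge-R\}\mid u_{-j}\bigr]
\le\frac{2q(1+R)}s\,\PP_j(p_j\le1/2\mid u_{-j}).
\]
Multiply by $\pi_jq^2\mathbf 1\{q\le2\beta\}$ and take expectations. Since $p_k\le q\le2p_k$ when $p_j\le1/2$, the part of the $(j,k)$ term with $\xi_j\ge-R$ is at most
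\[
\frac{2(1+R)}s\E\bigl[p_jq^3\mathbf 1\{q\le2\beta,\ p_j\le1/2\}\bigr]
\le\frac{32(1+R)\beta}s\E\bigl[p_jp_k^2\mathbf 1\{p_k\le2\beta\}\bigr].
\]
Sum over $j$, using $\sum_{j\ne k}p_j=1-p_k$, and then over $k$.
\end{proof}

\subsection{Early Commitment to a Category}

Assume the hypotheses of Theorem~\ref{thm:upper}. Put $\Lambda=\log S>1$, $\kappa=300\Lambda$ and
\[
\Psi(u)=\sup_{\lambda\ge1}\Bigl\{\frac1\lambda\log\sum_jp_je^{\lambda|\xi_j|}-\frac{3\lambda}4\Bigr\}.
\]
Since $\lambda|\xi_j|\le\xi_j^2/3+3\lambda^2/4$, we have $\Psi\le\log\Gamma$. Since $\nabla\log p_j=s(e_j-p)$, the functions $\Psi$, $\log\alpha$ and $\log\max_jp_j$ are $(1+2s)$-Lipschitz.

\begin{lemma}[Commitment]\label{lem:commit}
Let $s\le S+1$. Suppose that at $(u,s)$ we have $sp_k\ge\kappa$, $p_j\le p_k/2$ for all $j\ne k$, and $\Psi\le21\Lambda$. Then the sampler started from $(u,s)$ outputs $k$.
\end{lemma}

\begin{proof}
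The assumptions give $s\ge\kappa$ and $p_k\ge1/S$. Taking $\lambda=1$ in $\Psi$ gives $|\xi_k|\le23\Lambda$. Put
\[
o_j(\lambda)=\frac{p_j}{p_k}e^{\lambda(u_j-u_k)},\qquad Q(\lambda)=47\Lambda\lambda+\frac{3\lambda^2}4 .
\]
For $\lambda\ge1$, we have $\sum_jo_j(\lambda)\le p_k^{-1}\exp(44\Lambda\lambda+3\lambda^2/4)$. Hence
\begin{equation}\label{eq:odds}
\max_{j\ne k}o_j(\lambda)\le\tfrac12e^{Q(\lambda)},\qquad
\sum_{j\ne k}o_j(\lambda)\le p_k^{-1}e^{Q(\lambda)} .
\end{equation}
These bounds hold at $\lambda=0$, and they hold at $\lambda=1$ with $47\Lambda$ in place of $Q(1)$. By log-convexity, \eqref{eq:odds} holds for all $\lambda\ge0$.

Write the nodes as $s+\lambda_i$, with $\lambda_0=0$, and let $p^{(i)}$ be the posterior at the $i$th of them. Define
\[
\Delta_i=\sum_{l<i}(\lambda_{l+1}-\lambda_l)\Bigl(p_k^{(l)}-\max_{j\ne k}p_j^{(l)}\Bigr).
\]
By \eqref{eq:euler}, $p_j^{(i)}/p_k^{(i)}\le o_j(\lambda_i)e^{-(s+\lambda_i)\Delta_i}$ for $j\ne k$. We prove by induction that
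\begin{equation}\label{eq:induct}
(s+\lambda_i)\Delta_i\ge Q(\lambda_i)+10\Lambda\lambda_i .
\end{equation}
This is trivial for $i=0$. If it holds at $l$, then \eqref{eq:odds} gives
\[
\max_{j\ne k}p_j^{(l)}\le\tfrac12p_k^{(l)},\qquad
1/p_k^{(l)}\le1+S^{-10\lambda_l}/p_k .
\]
So the gap $p_k^{(l)}-\max_{j\ne k}p_j^{(l)}$ is at least $p_k/4$. If $\lambda_l\ge1$, then $1/p_k^{(l)}\le1.01$ and the gap is at least $0.98$.

Suppose that \eqref{eq:induct} holds before $i$. If $\lambda_i\le10$, then $s\Delta_i\ge sp_k\lambda_i/4\ge75\Lambda\lambda_i$, which implies \eqref{eq:induct}. Now let $\lambda_i>10$. The mesh condition provides a node with $\lambda_l\in[1,2]$, so $\Delta_i\ge0.98(\lambda_i-2)\ge0.78\lambda_i$. Together with $s\ge300\Lambda$, this again implies \eqref{eq:induct}. Thus $k$ is the unique leader at every node.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

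\noindent\textit{Reduction to a time integral.}
Let $s_m\in[S,S+1]$ be a node, and take $u=Z+s_me_G$. The probability that $u_G$ is not the unique largest coordinate is at most $K\bar\Phi(S/\sqrt2)\le Ke^{-S^2/4}/2$. The probability that $G$ is not the unique leader is no larger, because the leader is the Bayes classifier and ties have probability zero. Lemma~\ref{lem:persist} therefore gives
\[
\Bigl|\int g_{s_m}\rho_{s_m}-\pi(A)\Bigr|\le Ke^{-S^2/4}.
\]
Put $\mathcal E(s)=|\int g_s\nabla\cdot(\rho_sV)|$. By Lemma~\ref{lem:identity} and $r\le h$, it suffices to show that $\int_0^{s_m}\mathcal E(s)\,ds\lesssim\Lambda^3$, uniformly in $A$.

Lemma~\ref{lem:div} with $\omega=1$ gives $\mathcal E(s)\lesssim(1+s)^2$. So the range $s\le10\kappa$ contributes $\lesssim\Lambda^3$. From now on, let $10\kappa<s\le s_m$.

\medskip
\noindent\textit{Removing the committed region.}
Write $p^*=\max_jp_j$ and $[x]=\min\{1,\max(0,x)\}$. Define
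\[
\chi=\bigl[\log_2(sp^*/\kappa)\bigr]\,\bigl[10(p^*/\alpha)^2-8\bigr]\,\bigl[21-\Psi/\Lambda\bigr].
\]
This function has Lipschitz constant $\lesssim s$. Where $\chi\ne0$, we have $\alpha^2-p^{*2}<p^{*2}/4$, so the leader satisfies the hypotheses of Lemma~\ref{lem:commit}. Hence each $\chi_k=\chi\mathbf 1\{k\text{ is the leader}\}$ is Lipschitz, and $g_s$ is constant on $\{\chi_k\ne0\}$. The function $\nabla\cdot(\rho_s\chi_kV)$ vanishes almost everywhere outside that set and has integral zero. It follows that
\[
\mathcal E(s)\le\int\bigl|\nabla\cdot(\rho_s(1-\chi)V)\bigr| .
\]
Furthermore, $\{\chi\ne1\}\subset\{s\alpha\le3\kappa\}\cup\mathcal R\cup\mathcal B$, where
\[
\mathcal R=\{p^{*2}\le0.9\alpha^2\},\qquad \mathcal B=\{\Gamma>S^{20}\}.
\]
Markov's inequality and Cauchy--Schwarz give $\PP(\mathcal B)\lesssim S^{-20}$ and $\E[D^2\mathbf 1_{\mathcal B}]\lesssim S^{-6}$.

\medskip
\noindent\textit{Dyadic decomposition.}
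Let $\beta$ range over $1,\frac12,\frac14,\dots,\beta_0$, where $S^{-5}/2<\beta_0\le S^{-5}$. There are $\lesssim\Lambda$ values. Take a partition of unity $(\omega_\beta)$ that is piecewise linear in $\log\alpha$, with $\omega_\beta$ supported on $\{\beta/2\le\alpha\le2\beta\}$ for $\beta>\beta_0$ and $\omega_{\beta_0}$ supported on $\{\alpha\le2\beta_0\}$. We apply Lemma~\ref{lem:div} to each $(1-\chi)\omega_\beta$.

For $\beta=\beta_0$, we have $\E[D^2\mathbf 1\{\alpha\le2\beta_0\}]\lesssim S^{-3}$. This term contributes $\lesssim S^{-3/2}$ to $\mathcal E(s)$.

For $\beta>\beta_0$, put
\[
E_\beta=\{\beta/2\le\alpha\le2\beta\}\cap\bigl(\{s\alpha\le3\kappa\}\cup\mathcal R\bigr),\qquad
D_\beta=s\beta(s\beta+\sqrt\Lambda)\lesssim S^2 .
\]
The cutoff vanishes outside $E_\beta\cup\mathcal B$, and $D\lesssim D_\beta$ on $E_\beta\setminus\mathcal B$. Its contribution to $\mathcal E(s)$ is therefore
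\[
\lesssim\bigl(\PP(E_\beta)+S^{-20}\bigr)^{1/2}\bigl(D_\beta^2\PP(E_\beta)+S^{-6}\bigr)^{1/2}
\lesssim D_\beta\PP(E_\beta)+S^{-3}.
\]

\medskip
\noindent\textit{Levels with $s\beta\le6\kappa$.}
On $E_\beta$ we have $p^*\le3/4$. Indeed, $s\alpha\le3\kappa$ implies $p^*\le0.3$, while on $\mathcal R$ we have $1-p^*\ge(\alpha^2-p^{*2})^{1/2}\ge p^*/3$. Thus, on $E_\beta$,
\[
\sum_kp_k^2(1-p_k)\mathbf 1\{p_k\le2\beta\}\ge\beta^2/16 .
\]
Markov's inequality gives $\PP(E_\beta)\le32H_{2\beta}(s)/(s\beta)$. Hence $D_\beta\PP(E_\beta)\lesssim\Lambda H_{2\beta}(s)$.

\medskip
\noindent\textit{Levels with $s\beta>6\kappa$.}
Now $E_\beta\subset\mathcal R$. On $E_\beta$,
\[
\sum_{j\ne k}p_j^2p_k^2=\alpha^4-\sum_kp_k^4\ge\alpha^4/10\ge\beta^4/160 .
\]
Apply Lemma~\ref{lem:pair} with $2\beta$ in place of $\beta$ and $R=10\sqrt\Lambda$. Since $\beta^{-1}\le S$ and $\bar\Phi(R)\le S^{-50}$,
\[
\PP(E_\beta)\lesssim\frac{\sqrt\Lambda\,H_{4\beta}(s)}{(s\beta)^2}+S^{-46}.
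\]
Here $D_\beta\le2(s\beta)^2$, so $D_\beta\PP(E_\beta)\lesssim\sqrt\Lambda\,H_{4\beta}(s)+S^{-3}$.

Combining the cases,
\[
\mathcal E(s)\lesssim S^{-3/2}+\sum_\beta\bigl\{\Lambda H_{2\beta}(s)+\sqrt\Lambda\,H_{4\beta}(s)+S^{-3}\bigr\}.
\]
By Lemma~\ref{lem:occ}, the integral of the right side over $s\le S+1$ is $\lesssim\Lambda^2$. This completes the proof. \qed

\subsection{Euler Steps Fall Behind a Convex Barrier}

Both lower bounds use the following deterministic statement.

\begin{lemma}[Barrier]\label{lem:barrier}
Let $\tau_0\le0$. Let $b$ be convex, nondecreasing and $C^1$ on $[\tau_0,\infty)$, with $b(1)-b(\tau_0)\le C_1$ and $b''\ge c_1>0$ on $[0,1]$. Let $v$ be continuous and piecewise linear with knots $\tau_0<\dots<\tau_m$, where $\tau_m\ge1$ and at most $J$ knots lie in $(0,1)$. Put $d=v-b$. Suppose that the slope of $v$ on $[\tau_n,\tau_{n+1}]$ is at most
\[
b'(\tau_n)\exp\{3\max(d(\tau_n),0)\}
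\]
whenever $\tau_n<1$ or $d(\tau_n)\le0$. Then there is $c_2\in(0,1)$, depending only on $c_1$ and $C_1$, such that $d(\tau_0)\le c_2/(J+1)$ implies $v(\tau_m)\le b(\tau_m)$.
\end{lemma}

\begin{proof}
The function $d$ is concave on each step, and nonincreasing on any step that starts with $d\le0$. Hence, once $d\le0$, it stays so. Suppose instead that $d>0$ throughout $[\tau_0,1]$.

Let $\underline\tau$ denote the last knot not exceeding $\tau$. For $\tau<1$, as long as $d\le1/3$,
\[
d'(\tau)\le6b'(\underline\tau)d(\underline\tau)-\{b'(\tau)-b'(\underline\tau)\}.
\]
Dropping the last term and iterating gives $d\le e^{6C_1}d(\tau_0)$. For small $c_2$, this keeps $d$ below $1/3$ on $[\tau_0,1]$.

The knots divide $[0,1]$ into at most $J+1$ pieces, whose squared lengths sum to at least $1/(J+1)$. Integrating the full inequality therefore yields
\[
d(1)\le(1+6C_1e^{6C_1})\,d(\tau_0)-\frac{c_1}{2(J+1)}.
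\]
For small $c_2$ the right side is negative, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

When $\pi_K=0$, the scaled-logit sampler is the one-hot sampler on $K-1$ categories. It therefore suffices to treat the one-hot code. Put $\ell=\sqrt{\log K}/100$. We may assume $N\le\ell^4$, since otherwise both bounds are absorbed in the $o(1)$ term. Below, ``with high probability'' means with probability $1-o(1)$, uniformly in the grid.

Let $s'$ be the first node that is at least $3\ell$, with $s'=\infty$ if there is none. We distinguish three ranges of $s'$.

\medskip
\noindent\textit{Case 1: $s'>K^{0.06}$.}
Take $\pi_1=1/2$ and give the other categories equal mass. With high probability, $\max_jZ_j-Z_1\le150\ell$. At the last node below $3\ell$, we then have $u_j-u_1\le153\ell$ for all $j\ne1$. Since $459\ell^2<0.05\log K$,
\[
p_j/p_1\le K^{0.05}/(K-1),\qquad p_1-p_j\ge K^{-0.05}/4
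\]
for large $K$. If this node is the last one, the output is $1$. Otherwise the next step increases $u_1-u_j$ by at least $(K^{0.06}-3\ell)K^{-0.05}/4>153\ell$, and the output is $1$ by Lemma~\ref{lem:persist}. The error is $1/2-o(1)$.

\medskip
\noindent\textit{The two-block law.}
For the remaining cases, let $\ell/2\le L\le40\ell$. Take disjoint sets $A$ and $B$ of categories, of sizes
\[
M=\lceil1/\bar\Phi(L)\rceil,\qquad M'=\lceil1/\bar\Phi(3L)\rceil\le K^{0.72+o(1)} .
\]
Give each set mass $1/2$, spread uniformly. Let $s^*$ be the first node that is at least $2.5L$. It exists in both cases below.

Let $i$ maximize $Z_i$ over $A$. By Lemma~\ref{lem:persist}, $u_i$ remains the largest coordinate in $A$. Put $\tau=s-L$, and let $v(\tau)=L(u_i-L)$, interpolated linearly between nodes. The classical limit for Gaussian maxima gives, uniformly in $x$,
\begin{equation}\label{eq:gumbel}
\PP\{v(-L)\le x\}=\exp(-e^{-x})+o(1).
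\end{equation}

We first bound the slope of $v$. Coordinates only increase along the sampler. So at a node $s$, the normalizer $W=\sum_k\pi_ke^{su_k-s^2/2}$ is at least $\sum_kX_k$, where
\[
X_k=\pi_ke^{sZ_k-s^2/2}\mathbf 1\{Z_k\le L_k\},
\]
with $L_k=L$ on $A$ and $L_k=3L$ on $B$. These variables are independent, and $0\le X_k\le\pi_ke^{L_k^2/2}\le1/L$. Moreover,
\[
\sum_k\E X_k=\tfrac12\{\bar\Phi(\tau)+\Phi(3L-s)\},\qquad \sum_k\E X_k^2\le1/L .
\]
The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives the lower-tail bound
\[
\PP\Bigl\{\sum_k(X_k-\E X_k)\le-L^{-1/3}\Bigr\}\le\exp(-L^{1/3}/2).
\]
Take a union bound over the at most $\ell^4$ nodes. With high probability, $W\ge(1-o(1))(1+\bar\Phi(\tau))/2$ at every node $s<2.5L$. Since $1/M\le\varphi(L)/L$, the slope of $v$ on the step starting at such a node satisfies
\begin{equation}\label{eq:slope}
Lp_i\le(1+o(1))\,\gamma(\tau)\,e^{v(\tau)s/L},\qquad
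\gamma(\tau)=\frac{\varphi(\tau)}{1+\bar\Phi(\tau)} .
\end{equation}

Next we give a sufficient condition for $B$ to win. With high probability, some $j\in B$ has $Z_j\ge2.9L$. Suppose that $u_i\le1.1L$ at $s^*$. Then, at that node, every $k\in A$ satisfies $u_j>u_k$ and
\[
\log(p_j/p_k)\ge\log(M/M')+2.5L\cdot1.8L=(0.5+o(1))L^2>0 .
\]
By Lemma~\ref{lem:persist}, the output lies in $B$. Thus
\begin{equation}\label{eq:win}
\widehat\pi(B)\ge\PP\{u_i\le1.1L\text{ at }s^*\}-o(1).
\end{equation}

\medskip
\noindent\textit{Case 2: $\ell^{3/2}<s'\le K^{0.06}$.}
Take $L=40\ell$. Then $s^*=s'$ for large $K$, and all earlier nodes have $\tau\le-37\ell$. As long as $v\le\log\ell$, the slope in \eqref{eq:slope} is at most $2\ell\varphi(37\ell)\le2\ell K^{-0.068}$. The total increase of $v$ up to $s^*$ is then $o(1)$. By \eqref{eq:gumbel}, $v(-L)\le\frac12\log\ell$ with high probability. So \eqref{eq:win} gives $\widehat\pi(B)=1-o(1)$, and the error is $1/2-o(1)$.

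\medskip
\noindent\textit{Case 3: $s'\le\ell^{3/2}$.}
Let $J$ be the number of nodes in $(L,L+1)$. By the pigeonhole principle, some integer $L\in[\ell/2,\ell]$ has $J\le3N/\ell$. For the uniform grid, the choice $L=\ell$ gives $J\le1+N/\ell^2$. In either case $s^*\le\ell^{3/2}$.

Define
\[
b_0(\tau)=-\log\log\bigl(1+\bar\Phi(\tau)\bigr).
\]
Then $b_0'=\gamma e^{b_0}$ and $b_0(-\infty)=-\log\log2>0.3$. Also $b_0''>0$, because $x\mapsto\log\log(1+e^x)$ is increasing and concave, and $(\log\bar\Phi)''<0$. Finally, $b_0'\le\zeta$, because $(1+y)\log(1+y)\ge y$.

Fix $\eta\in(0,0.1)$, and choose $R\ge2$ with $\log(1+\bar\Phi(R))+R^{-2}\le\eta/2$. Let $b=b_0-\eta$ on $(-\infty,R]$, continued along its tangent after $R$. We claim that, uniformly in $\tau\ge-L$,
\begin{equation}\label{eq:super}
\gamma(\tau)\,e^{b(\tau)(1+\tau/L)}\le(e^{-\eta/2}+o(1))\,b'(\tau).
\end{equation}
For $\tau\le R$, this follows from $\gamma e^b=e^{-\eta}b'$, since $b$ is positive and bounded there. For $\tau=R+x$ with $x>0$, we have
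\begin{gather*}
\gamma(\tau)\le\gamma(R)(1+\bar\Phi(R))e^{-Rx-x^2/2},\qquad
b(\tau)\le b(R)+(R+1/R)x,\\
b(\tau)\tau/L\le x^2/4+o(1).
\end{gather*}
The left side of \eqref{eq:super} is therefore at most
\[
e^{-\eta}b'(R)(1+\bar\Phi(R))\exp\{x/R-x^2/4+o(1)\}.
\]
Since $x/R-x^2/4\le R^{-2}$, the claim follows.

For large $K$, \eqref{eq:slope} and \eqref{eq:super} verify the slope condition of Lemma~\ref{lem:barrier} on all steps up to $s^*$, because $s/L\le2.5$ at their starting nodes. The constants $c_1$ and $C_1$ do not depend on $\eta$ or $R$. Hence, with high probability,
\[
v(-L)\le-\log\log2-\eta+\frac{c_2}{J+1}
\]
implies $v(s^*-L)\le b(s^*-L)=O_\eta(\ell^{3/2})$. This in turn gives $u_i\le1.1L$ at $s^*$. By \eqref{eq:gumbel} and \eqref{eq:win},
\[
\widehat\pi(B)\ge\exp\bigl\{-(\log2)\,e^{\eta-c_2/(J+1)}\bigr\}-o(1)
\ge\frac12+\frac c{J+1}-C\eta-o(1).
\]
Since $\eta$ is arbitrary, the two bounds on $J$ give the two assertions of the theorem. \qed

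\subsection{Proof of Theorem~\ref{thm:logit}}\label{app:logit}

\noindent\textit{Part (i).}
Put $\mu=|\pi_K-1/2|$ and $y=K\mu^2/(128N^2)$. The assertion is trivial unless $y\ge1$ and $0<\pi_K<1$, so assume both. Then $K\mu>4\log K$.

For $j<K$, define
\[
\psi_j=\bigl\langle u-s(a_K+a_j)/2,\ a_K-a_j\bigr\rangle .
\]
Whenever $\pi_j>0$, we have $\log(p_K/p_j)=\log(\pi_K/\pi_j)+s\psi_j$. Also $\langle m,a_K-a_j\rangle=(K+1)p_K-1-p_j$ and $|a_K|^2-|a_j|^2=K-2$. A step therefore changes $\psi_j$ by
\begin{equation}\label{eq:psi}
(s_{n+1}-s_n)\bigl\{(K+1)(p_K-\tfrac12)+\tfrac12-p_j\bigr\}.
\end{equation}
Initially $\psi_j=-\sum_lZ_l-Z_j$. By Gaussian tail bounds, $\max_j|\psi_j|\le K\mu/(4N)$ at time zero, except with probability at most $2e^{-y}+2Ke^{-Ky}\le4e^{-y}$. We work on this event.

Suppose that $\pi_K<1/2$. We have $p_K=\pi_K$ at the first node. If $p_K\le\pi_K$ at all nodes before $s_n$, where $n\ge1$, then \eqref{eq:psi} and $s_n\ge1/N$ give
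\[
\psi_j\le\frac{K\mu}{4N}-\frac{s_nK\mu}2\le-\frac{s_nK\mu}4\qquad\text{for all }j<K .
\]
Hence $p_K\le\pi_K$ at $s_n$ as well, and the bound holds at every node after the first. The last node is $N-1\ge1$, and some $j<K$ has $\pi_K/\pi_j\le K$. For this $j$, $\log(p_K/p_j)\le\log K-K\mu/4<0$ at the last node. So the output is not $K$.

If $\pi_K>1/2$, the same induction with reversed signs gives $p_K\ge\pi_K>1/2$ at every node. So the output is $K$.

\medskip
\noindent\textit{Part (ii).}
Let $\Delta=|a_1-a_K|=\sqrt{K+2}$, $\tau=\Delta s$ and $v=\langle u-sa_K,a_1-a_K\rangle/\Delta$. Then $v(0)\sim N(0,1)$. On each step, the slope of $v$ with respect to $\tau$ is the value of $p_1$ at the starting node, where
\[
\frac{p_1}{1-p_1}=\tfrac13e^{\tau v-\tau^2/2}.
\]

Define $b(\tau)$ for $\tau\ge0$ by $\bar\Phi(\tau-b)=3\bar\Phi(b)$. Then $\bar\Phi(b(0))=1/4$ and $\tau-b<b$. Implicit differentiation gives
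\[
\frac{b'}{1-b'}=\tfrac13e^{\tau b-\tau^2/2}=\frac{\zeta(\tau-b)}{\zeta(b)}<1 .
\]
Thus $b'$ is the value of $p_1$ at $v=b$, and $0<b'<1/2$. Since $(\log\zeta)'(x)=\zeta(x)-x$, the logarithmic derivative of the last ratio is
\[
(1-b')\{\zeta(\tau-b)-(\tau-b)\}-b'\{\zeta(b)-b\}>0 .
\]
Hence $b''>0$. Also $p_1\le b'(\tau)\exp\{\tau\max(v-b,0)\}$.

Lemma~\ref{lem:barrier} therefore applies with $\tau_0=0$ and $J\le N/\Delta$. If $v(0)\le b(0)+c_2/(J+1)$, then $v\le b$ at the last node. There $p_1<1/2$, and the output is $K$. Consequently,
\[
\widehat\pi_1\le\bar\Phi\Bigl(b(0)+\frac{c_2}{J+1}\Bigr)\le\frac14-c\min\Bigl\{1,\frac{\sqrt K}N\Bigr\}.
\]
This proves (ii). \qed

\end{document}
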